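# Competition Undoes Shadow Pricing: The Exact Efficiency Loss from Strategic Cost Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shadow pricing mechanism of Xie, Wang, Tang and Song (2026) coordinates suppliers in a congested network through price signals computed from their reported costs. This paper asks what the mechanism achieves when many suppliers compete and report strategically. If distinct routes share no congestible edge, its equilibrium flows are exactly the untolled Wardrop flows, so competition cancels the congestion charge. In general networks with polynomial congestion of degree at most $p$, the worst-case price of anarchy and price of stability both equal $(p+1)^{p+1}$, however many suppliers enter. If negative reports are forbidden, both equal $p+1$. These values exceed the worst-case loss of selfish routing without any mechanism. The upper bounds extend to Bayesian and coarse correlated equilibria, with an error that vanishes as competition grows. Finally, we trace the loss to a single term in the payment and remove it with a lump-sum fee that requires no further optimization.

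## 1 Introduction

Suppliers that share a transportation network impose congestion on one another, and each knows its own operating cost. Xie et al. (2026) coordinate such suppliers by solving the joint problem in a distributed way and sending each of them a price signal. The signal is the multiplier of the demand constraint less the marginal congestion imposed on the other suppliers. This *shadow pricing* (SP) mechanism needs one optimization, whereas the Vickrey–Clarke–Groves (VCG) mechanism needs an additional one for every supplier.

However, SP is not incentive compatible. Xie et al. exhibit a profitable misreport, compute a misreporting equilibrium on a star network, and argue from profit comparisons and simulations that lying is unattractive. They do not study the social cost of the equilibria. One might expect competition to keep that cost low, because a supplier with equally efficient rivals cannot sustain a markup.

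We show that this expectation is wrong. SP exempts a supplier from paying for the congestion it imposes on itself, and the exemption grows quadratically with the supplier's flow. Suppliers compete for it by reporting *below* cost, which distorts the routing. The main contributions are as follows.

- **Selfish routing reappears.** In competitive markets with disjoint routes, the equilibrium flows of SP are exactly the untolled Wardrop flows (Theorem 1).
- **The worst case is determined exactly.** With overlapping routes, the cost and the total payment in every equilibrium of a competitive market are at most $(p+1)^{p+1}$ times the optimal cost. There are instances in which *every* pure equilibrium comes arbitrarily close to this factor. With nonnegative reports, the exact factor is $p+1$ (Theorem 2).
- **The bounds hold beyond pure equilibria.** Deciding whether a pure equilibrium exists is NP-hard. The upper bounds persist for mixed, coarse correlated and Bayes–Nash equilibria, with arbitrarily correlated costs (Theorem 3).
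- **A fee removes the loss.** Charging the exemption back as a lump sum preserves the price signals. It makes every equilibrium of a competitive market efficient, at the same total payment as VCG (Proposition 4).

Existing efficiency bounds for manipulated market-clearing prices measure the effect of market power. The loss identified here persists with arbitrarily many suppliers and zero profits. To our knowledge, no efficiency bound was previously known for supplier-specific congestion prices computed from reported costs.

Section 2 reviews related work and Section 3 sets up the game. Section 4 analyzes its equilibria, and Section 5 corrects the mechanism. Section 6 compares the guarantees numerically, and Section 7 concludes.

## 2 Literature review

Strategic reporting to a market-clearing mechanism has been studied since Hurwicz (1972). Roberts and Postlewaite (1976) gave conditions under which the gain from manipulation vanishes in large exchange economies. For gross substitutes without overbidding, Babaioff et al. (2014) proved that the Walrasian mechanism retains a quarter of the optimal welfare and has an efficient equilibrium. For procurement, Johari and Tsitsiklis (2011) bounded the loss of supply function bidding by a factor that tends to one as suppliers are added. Lin and Bitar (2017) and Xiao et al. (2023) treat networks. Karaca and Kamgarpour (2018) show that locational marginal payments never exceed VCG payments for the same bids. In these models, a participant's value or cost depends only on its own allocation. Our effect comes from coupled costs.

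In congestion pricing, Brueckner (2002) derived tolls that exempt a large user's self-imposed congestion. The closest earlier work is by Brueckner and Verhoef (2010). They showed that such tolls miss the optimum when users anticipate how their quantities affect the toll, and they designed corrected rules. We study cost reports in general networks and determine the exact worst case. Our benchmark is selfish routing, whose price of anarchy is $4/3$ for affine congestion and $\Theta(p/\log p)$ for degree $p$ (Roughgarden and Tardos, 2002; Roughgarden, 2003).

Several ideas in our analysis come from elsewhere. The constant $(p+1)^{p+1}$ and the scalar inequality behind it occur in the priority-based routing model of Farzad et al. (2008), which has neither reports nor payments. Average-cost pricing under free entry, and the possible absence of sustainable prices, are themes of contestable market theory (Baumol et al., 1982). Our lower bounds use a form of raising rivals' costs (Salop and Scheffman, 1983). The extension to incomplete information uses deviations that depend only on a player's own type, in the spirit of Syrgkanis and Tardos (2013).

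## 3 Problem formulation

### 3.1 The transportation problem

We use the transportation model in Example 1 of Xie et al. (2026), without capacity limits, as in their analytical examples of misreporting.

There are demands $d_1,\dots,d_K>0$ with sum $D$, a finite edge set $\mathcal E$, and a finite route set $\mathcal R$. A route $r$ consists of a set of edges and a demand $k(r)$ that it serves. Supplier $i$ may use the routes in $\mathcal R_i\subseteq\mathcal R$, at private unit costs $c_{ir}\ge0$. Every demand has a route, and every route has a supplier.

A flow $x=(x_{ir})\ge0$ is feasible if it meets every demand exactly. Write
$$x_r=\sum_i x_{ir},\qquad x_{ie}=\sum_{r\ni e}x_{ir},\qquad q_e=\sum_i x_{ie}.$$
Each unit of flow on edge $e$ incurs a publicly known congestion cost $\ell_e(q_e)$.

**Assumption 1.** *Each $\ell_e$ is a polynomial with nonnegative coefficients and degree at most $p$, where $p\ge1$.*

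The cost of supplier $i$ is $f_i(x)=c_i^{\rm T}x_i+\sum_e x_{ie}\ell_e(q_e)$. The social cost is
$$C(x)=c^{\rm T}x+G(q),\qquad G(q)=\sum_e q_e\ell_e(q_e),$$
and its minimum is $C^*$. Marginal congestion costs are denoted by
$$m_e(y)=\ell_e(y)+y\ell_e'(y),\qquad m_r(q)=\sum_{e\in r}m_e(q_e).$$

### 3.2 Reported costs vs true costs

Each supplier reports unit costs $b_i\in\mathbb R^{\mathcal R_i}$. In the *nonnegative variant*, reports must satisfy $b_i\ge0$. Reports are unrestricted unless this variant is mentioned.

An *outcome* of $b$ is a feasible flow minimizing $J_b(x)=b^{\rm T}x+G(q)$. By convexity, a feasible $x$ is an outcome if and only if some $\lambda\in\mathbb R^K$ satisfies
$$b_{ir}\ \ge\ \beta_r:=\lambda_{k(r)}-m_r(q),\qquad\text{with equality if }x_{ir}>0. \tag{1}$$
Since demands are positive, $b$ and $x$ determine $\lambda$.

The SP price signal of Xie et al. is
$$\pi_{ir}=\lambda_{k(r)}-\sum_{j\ne i}\frac{\partial f_j}{\partial x_{ir}}
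=\lambda_{k(r)}-\sum_{e\in r}\ell_e'(q_e)(q_e-x_{ie}). \tag{2}$$
We study the family of payments
$$\Pi_i=\pi_i^{\rm T}x_i-(1-\theta)\sum_e\ell_e'(q_e)x_{ie}^2,\qquad \theta\in[0,1]. \tag{3}$$
**SP is the case $\theta=1$.** Substituting (1) into (2), the profit $u_i=\Pi_i-f_i(x)$ is
$$u_i=(b_i-c_i)^{\rm T}x_i+\theta\sum_e\ell_e'(q_e)x_{ie}^2. \tag{4}$$
The first term is a markup. The second is the exemption for self-imposed congestion.

Let $U=\sum_i u_i$ be the total profit and $P=C(x)+U$ the total payment. Summing (4) and using (1) gives
$$\lambda^{\rm T}d=U+c^{\rm T}x+\sum_e\Big[m_e(q_e)q_e-\theta\ell_e'(q_e)\sum_i x_{ie}^2\Big]. \tag{5}$$

A pair $(b,x)$, with $x$ an outcome of $b$, is an *equilibrium* if no supplier $i$ has a report $b_i'$ and an outcome of $(b_i',b_{-i})$ that give it a higher profit. Lemma 1 below relates this to Nash equilibrium under a fixed tie-breaking rule.

**Remark 1.** Route-level reports are equivalent to the edge-level reports of Xie et al. once each route has an uncongested edge of its own. Their theory assumes a strictly convex total cost, which fails when suppliers share a route, but (2) remains well defined. The next example shows that the loss also occurs when outcomes are unique.

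**Example 1.** Let $\theta=1$. Take one unit demand and $p+1$ edges with $\ell_e(y)=y^p$. Supplier $0$ uses all the edges, at private cost $0$. Supplier $j\in\{1,\dots,p+1\}$ uses only edge $j$, at private cost $\delta>0$. Edge loads determine the flow, so outcomes are unique. Splitting the demand equally among suppliers $1,\dots,p+1$ costs $\delta+(p+1)^{-p}$.

Now let supplier $0$ report $\delta-p(p+1)$ while the others are truthful. By (1) and (4), it wins the whole demand and earns $\delta$. This is an equilibrium:

- If supplier $0$ deviates and carries $z>0$, all edges have a common load $q\ge z$. By (1), its report is at most $\delta-p(p+1)q^p$. Its profit is therefore at most $\delta z-p(p+1)q^{p-1}z(q-z)\le\delta$.
- If supplier $j$ deviates and carries $y>0$, the other edges have loads at most $1-y$. Its report is at most $\delta-p(p+1)\big(1-(1-y)^p\big)\le\delta-p(p+1)y$. Its profit is at most $-p^2y^2$.

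The equilibrium costs $p+1$. Its ratio to the cost of the equal split tends to $(p+1)^{p+1}$ as $\delta\to0$. Supplier $0$ loads every edge without paying a congestion charge, while any entrant would be charged for delaying that load.

## 4 Equilibrium analysis

This section states the results and outlines how they fit together. The longer proofs are in the Supplementary Material.

### 4.1 Preliminaries

Our definition treats tie-breaking as part of the equilibrium, following Simon and Zame (1990). With unrestricted reports, it covers every tie-breaking rule.

**Lemma 1.** *A pair $(b,x)$ is an equilibrium if and only if $b$ is a pure Nash equilibrium under some tie-breaking rule that selects $x$ at $b$.*

Say that supplier $i$ *holds* route $r$ if $x_{ir}>0$ and either $\beta_r\ne c_{ir}$ or $\theta\ell_e'(q_e)>0$ for some $e\in r$. A supplier that holds no route is *neutral*. By (4), a neutral supplier earns zero.

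**Lemma 2.** *In every equilibrium, also in the nonnegative variant:*

1. *every profit is nonnegative;*
2. *each route is held by at most one supplier;*
3. *if $i$ is neutral, then $\beta_r\le c_{ir}$ for all $r\in\mathcal R_i$.*

Define
$$\nu=1+\max_{r}\Big|\bigcup_{i:\,r\in\mathcal R_i}\mathcal R_i\Big|.$$
Thus $\nu\le|\mathcal R|+1$, and $\nu=2$ if each supplier has a single route. By Lemma 2(2), any $\nu$ suppliers of a route include a neutral one.

Let $c_r^{(n)}$ be the $n$th smallest private cost on route $r$, or $\infty$ if the route has fewer than $n$ suppliers. Let $C^{(n)}$ be the optimal social cost when every route $r$ has unit cost $c_r^{(n)}$. In particular, $C^{(1)}=C^*$.

We call an instance *competitive* if $c_r^{(\nu)}=c_r^{(1)}$ for every route. Any instance becomes competitive when each supplier is replaced by $\nu$ copies.

**Remark 2.** Some competition is necessary for a finite bound. Take $\theta=1$, a unit demand, and two suppliers with zero private costs on parallel edges with congestion $a_1y$ and $a_2y$. Under the reports $(a_2,a_1)$, they split the demand equally. If supplier $1$ deviates and carries $y$, it earns at most $(a_1+2a_2)y(1-y)$, and its current profit is the maximum of this expression. The same holds for supplier $2$. This equilibrium has cost ratio $(a_1+a_2)^2/(4a_1a_2)$, which is unbounded.

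### 4.2 Networks with disjoint routes

Define
$$W_r(y)=c_r^{(1)}+\sum_{e\in r}\big[\ell_e(y)+(1-\theta)\,y\,\ell_e'(y)\big].$$

**Theorem 1.** *Suppose the instance is competitive and every edge with nonconstant $\ell_e$ lies on at most one route. Then equilibria exist. Feasible route flows $(x_r)$ arise in an equilibrium if and only if*
$$x_r>0\ \Longrightarrow\ W_r(x_r)\le W_{r'}(x_{r'})\quad\text{for all }r'\text{ with }k(r')=k(r). \tag{6}$$

Condition (6) describes selfish routing when a fraction $1-\theta$ of the marginal-cost toll is charged. Under SP, that fraction is zero. The mechanism computes the optimum for the reported costs, but underreporting offsets the congestion externality exactly.

### 4.3 Efficiency in general networks

Set
$$t=1-\frac{\theta p}{p+1},\qquad \Gamma=t^{-(p+1)}.$$
The next lemma turns a bound on prices into a bound on payments.

**Lemma 3.** *Let $x$ be an outcome of $b$, and suppose that $\beta_r\le c_r^{(n)}+\eta$ for all $r$, where $\eta\ge0$. Then*
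$$tP+(1-t)U\le t^{-p}C^{(n)}+\eta D.$$
*If $b\ge0$, then also $P\le(1+\theta p)\big(C^{(n)}+\eta D\big)$.*

**Proposition 1.** *Every equilibrium of every instance satisfies $C(x)\le P\le\Gamma\,C^{(\nu)}$. In the nonnegative variant, $\Gamma$ can be replaced by $1+\theta p$.*

*Proof.* One of the $\nu$ cheapest suppliers of route $r$ is neutral, whenever the route has that many suppliers. Hence $\beta_r\le c_r^{(\nu)}$ by Lemma 2(3). Apply Lemma 3 with $\eta=0$, and use $U\ge0$. ∎

For the lower bound, Example 1 is not enough. We need competitive instances that have no better equilibrium.

Choose integers $1\le s\le L$ with $\sigma:=s/L\ge t$, and let $K$ be a multiple of $L$. The network has $L$ edges in series with $\ell_e(y)=y^p$, each with a free bypass. There are $K$ demands of size $1/K$. Let $S_k$ consist of the edges $k,\dots,k+s-1$ modulo $L$. There are two kinds of supplier:

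- A *specialist* for demand $k$ serves only that demand. It uses the edges in $S_k$, bypasses the rest, and has private cost $\delta=2ps/K$.
- A *generalist* can serve every demand. It uses all $L$ edges and has private cost $\gamma=(p+1)L(\sigma-t)$.

Take any number $n\ge K+1$ of generalists, and $n$ specialists for each demand. The instance is competitive.

**Proposition 2.** *This instance has an equilibrium, and in every equilibrium the generalists carry all the flow. If $s=L=1$, the same holds in the nonnegative variant.*

For an instance that has an equilibrium and $C^*>0$, the *price of anarchy* is the supremum of $C(x)/C^*$ over its equilibria. The *price of stability* is the infimum.

**Theorem 2.** *Over competitive instances that have an equilibrium and positive optimal cost, the suprema of the price of anarchy and of the price of stability both equal*
$$\left(1-\frac{\theta p}{p+1}\right)^{-(p+1)}.$$
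*In the nonnegative variant, both equal $1+\theta p$. For SP, these values are $(p+1)^{p+1}$ and $p+1$. The same statements hold with the total payment $P$ in place of $C(x)$.*

*Proof.* Proposition 1 gives the upper bounds. In the instance above, every equilibrium costs $L+\gamma$, while using only specialists costs $\delta+L\sigma^{p+1}$. Hence every equilibrium satisfies
$$\frac{P}{C^*}\ge\frac{C(x)}{C^*}\ge\frac{1+(p+1)(\sigma-t)}{\sigma^{p+1}+2p/K}.$$
Let $K\to\infty$. Letting $\sigma$ decrease to $t$ through rationals gives $\Gamma$. Taking $s=L=1$ gives $1+(p+1)(1-t)=1+\theta p$. ∎

Thus neither more copies of the suppliers nor a choice among pure equilibria improves the worst case.

### 4.4 Randomized play and private information

Pure equilibria need not exist when routes overlap.

**Proposition 3.** *For fixed $\theta>0$, deciding whether a competitive instance has an equilibrium is NP-hard, even with zero private costs and a single edge with $\ell(y)=y$.*

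We therefore consider a weaker notion. Fix a measurable tie-breaking rule, and restrict each reported cost to a closed set $\mathcal B\subseteq[-B,B]$. The true costs may be random and arbitrarily correlated.

A *coarse equilibrium* is a joint distribution of $(c,b)$ under which no supplier raises its expected profit by replacing $b_i$ with a measurable function of $c_i$. This includes mixed Nash, coarse correlated and Bayes–Nash equilibria. By Nash's theorem, one exists whenever $\mathcal B$ and the set of cost profiles are finite.

**Theorem 3.** *Suppose every route has at least $n$ suppliers, and put $\varepsilon=n^{-1/3}$. Suppose $\mathcal B$ meets $[c_{ir}+\varepsilon,c_{ir}+2\varepsilon]$ for every possible cost $c_{ir}$. Then every coarse equilibrium satisfies*
$$\mathbb E\,C(x)\le\mathbb E\,P\le\Gamma\,\mathbb E\,C^{(n)}+\kappa\,n^{-1/3},$$
*where $\kappa$ depends only on $p$, $B$, the demands and the congestion functions. If $\mathcal B\subseteq[0,B]$, then $\Gamma$ can be replaced by $1+\theta p$.*

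No two suppliers need to be identical here. Neither factor can be improved, because the equilibria of Proposition 2 exist for arbitrarily large $n$.

## 5 Design of a corrected mechanism

Theorem 2 suggests setting $\theta=0$. The administrator announces the same signals (2) and deducts the fee $\sum_e\ell_e'(q_e)x_{ie}^2$. The fee is computed from the announced outcome and does not change with the flow later delivered.

**Proposition 4.** *Let $\theta=0$.*

1. *Under truthful reports, every supplier earns zero. Given the signals and the other suppliers' flows, its assigned flow maximizes its profit.*
2. *In a competitive instance, truthful reporting with any outcome is an equilibrium, and every equilibrium has $C(x)=P=C^*$.*

*Proof.* Zero profit follows from (4). With the signals and fee fixed, supplier $i$ minimizes $f_i(y,x_{-i})-\pi_i^{\rm T}y$ over $y\ge0$. This function is convex, and its partial derivatives at $y=x_i$ are $c_{ir}-\beta_r$. So (1) shows that $x_i$ is optimal.

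For the second statement, suppose $i$ deviates from truthful reporting and uses route $r$. Another supplier still reports $c_r^{(1)}$ on that route, so (1) gives $b_{ir}'\le c_r^{(1)}\le c_{ir}$. By (4), the deviation earns at most zero. The last claim is Proposition 1 with $\Gamma=1$. ∎

**Remark 3.** No other linear price signal can replace the fee. Suppose a signal makes the assigned flow optimal among all $y\ge0$ for a supplier with the reported costs. The first-order conditions force it to agree with (2) on every route that supplier uses. It therefore yields the same payments as SP.

We can now compare the three mechanisms. In a competitive instance, removing one supplier leaves the optimal cost unchanged, so truthful VCG pays exactly $C^*$. The corrected mechanism pays the same amount with one optimization, although it does not make truthfulness a dominant strategy.

Xie et al. found numerically that, under truthful reports, either SP or VCG can be cheaper. In equilibria of competitive markets, SP pays $P\ge C(x)\ge C^*$. It is then never cheaper than truthful VCG, and it can be more expensive by a factor approaching $(p+1)^{p+1}$.

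## 6 Numerical comparison

The table evaluates the exact worst-case ratios. The first row is Roughgarden's (2003) value $\big(1-p(p+1)^{-(p+1)/p}\big)^{-1}$, and the other rows come from Theorem 2.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| Selfish routing, no mechanism | 1.33 | 1.63 | 1.90 | 2.15 |
| SP | 4 | 27 | 256 | 3125 |
| SP, nonnegative reports | 2 | 3 | 4 | 5 |
| Half the fee ($\theta=1/2$) | 1.78 | 3.38 | 6.55 | 12.86 |
| Full fee ($\theta=0$) | 1 | 1 | 1 | 1 |

Forbidding negative reports helps considerably, but it still leaves SP with a worse guarantee than selfish routing.

## 7 Conclusion

Shadow pricing rewards a supplier for concentrating traffic in its own hands. Competition for that reward produces selfish routing on disjoint routes and a worst-case factor of exactly $(p+1)^{p+1}$ in general networks. A lump-sum fee removes the loss in competitive markets.

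The analysis assumes linear private costs, public congestion functions and no binding capacities. Capacities would limit concentration but also create market power, and their net effect remains open. We also leave open the best choice of $\theta$ when suppliers are few, and whether mixed equilibria can improve on the pure price of stability.

# Supplementary Material

## A Proofs

### A1 Proof of Lemma 1

An equilibrium is a Nash equilibrium under any rule that selects $x$ at $b$.

Conversely, suppose some outcome of $b'=(b_i',b_{-i})$ gives $i$ more than its profit at $(b,x)$. Let $F$ be the set of outcomes of $b'$. If $\ell_e$ is nonconstant, then $y\ell_e(y)$ is strictly convex on $[0,\infty)$, so $q_e$ is constant on $F$. Hence $F$ is the solution set of a linear program and is a polytope. By (4), the profit of $i$ is a convex function of $x_i$ on the projection $F_i$ of $F$.

Choose a vertex $v$ of $F_i$ that maximizes this profit. Choose $w$ such that $v$ is the unique minimizer of $w^{\rm T}x_i$ on $F_i$. For $\varepsilon>0$, any outcome $x^\varepsilon$ of $(b_i'+\varepsilon w,b_{-i})$ satisfies
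$$0\le J_{b'}(x^\varepsilon)-\min J_{b'}\le\varepsilon\,w^{\rm T}(v-x_i^\varepsilon).$$
Every limit point as $\varepsilon\to0$ therefore lies in $F$ and has $i$th component $v$. Since (4) is continuous, the report $b_i'+\varepsilon w$ is profitable for small $\varepsilon$ under any tie-breaking rule. ∎

### A2 Proof of Lemma 2

**(1)** By (4), the truthful report gives a nonnegative profit in every outcome.

**(2)** Suppose two suppliers $i\ne j$ both use $r$. Transferring $\tau\in[-x_{ir},x_{jr}]$ units on $r$ from $j$ to $i$ gives another outcome of $b$. It changes $u_i$ by
$$(\beta_r-c_{ir})\tau+\theta\sum_{e\in r}\ell_e'(q_e)\,(2x_{ie}\tau+\tau^2).$$
This convex function has a maximum at the interior point $\tau=0$, so it is constant. Thus $\theta\ell_e'(q_e)=0$ on $r$ and $\beta_r=c_{ir}$. Hence $i$ does not hold $r$.

**(3)** Let $i$ be neutral, and suppose $V=\{r\in\mathcal R_i:\beta_r>c_{ir}\}$ is nonempty. Supplier $i$ uses no route of $V$. Define profiles $b'$ and $b''$ by changing only its report:
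$$b_{ir}'=b_{ir}''=c_{ir}\quad(r\notin V),\qquad b_{ir}'=\frac{c_{ir}+\beta_r}2,\quad b_{ir}''=\beta_r\quad(r\in V).$$
By neutrality, neither profile changes a report that carries flow in $x$. Condition (1) then shows that $x$ is an outcome of $b''$ and is not an outcome of $b'$.

Let $x'$ be an outcome of $b'$. If $i$ used no route of $V$ in $x'$, we would have
$$J_{b'}(x')=J_{b''}(x')\ge J_{b''}(x)=J_{b'}(x),$$
making $x$ an outcome of $b'$. So $i$ uses a route of $V$, and (4) gives it a positive profit. This contradicts the equilibrium condition, because $u_i=0$.

Each deviation in this proof either keeps the current report or is at least $c_i$. The proof therefore applies to the nonnegative variant. ∎

### A3 Proof of Theorem 1

For scalar $y$, write $m_r(y)=\sum_{e\in r}m_e(y)$ and $h_r(y)=\sum_{e\in r}\ell_e'(y)$. Then
$$W_r(y)=c_r^{(1)}+m_r(y)-\theta yh_r(y),$$
and both $W_r(y)$ and $yh_r(y)$ are nondecreasing. By disjointness, every outcome satisfies
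$$u_i=\sum_r x_{ir}\big[\beta_r-c_{ir}+\theta h_r(x_r)x_{ir}\big]\le\sum_r x_{ir}\big[\lambda_{k(r)}-W_r(x_r)\big]. \tag{A1}$$

*Necessity.* Fix an equilibrium and a route $r$. Some neutral supplier $j$ has $c_{jr}=c_r^{(1)}$.

If $x_r=0$, Lemma 2(3) gives $\lambda_{k(r)}\le W_r(0)$. If $x_r>0$, let $j$ report $\beta_r$ on $r$ and take all the flow on that route. This is an outcome by (1), and it gives $j$ the profit $x_r[\lambda_{k(r)}-W_r(x_r)]$, which cannot be positive.

Hence $\lambda_{k(r)}\le W_r(x_r)$ for all $r$. Summing (A1) and using $U\ge0$ forces equality on every used route. This proves (6).

*Sufficiency.* Suppose (6) holds, and put $\lambda_k=\min_{k(r)=k}W_r(x_r)$. Let every supplier report
$$b_{ir}=c_{ir}-\theta x_rh_r(x_r),$$
and assign the flow on each route to one cheapest supplier. Then (1) holds and all profits are zero.

Suppose $i$ deviates, with outcome $x'$ and multiplier $\lambda'$. On each route, some cheapest supplier keeps its report, so
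$$\lambda_{k(r)}'\le c_r^{(1)}-\theta x_rh_r(x_r)+m_r(x_r').$$
If $x_r'\le x_r$, the right side is at most $W_r(x_r')$. If $x_r'>x_r$, another route $r'$ for the same demand has $x_{r'}'<x_{r'}$. That route is used in $x$, so
$$\lambda_{k(r)}'\le W_{r'}(x_{r'}')\le W_{r'}(x_{r'})\le W_r(x_r)\le W_r(x_r').$$
By (A1), the deviation earns at most zero.

*Existence.* Any minimizer of $\sum_r\int_0^{x_r}W_r(y)\,dy$ over feasible route flows satisfies (6). ∎

### A4 Proof of Lemma 3

Assume $C^{(n)}<\infty$. Let $\bar x$ attain it, with edge loads $\bar q$ and private cost $A=\sum_{r:\bar x_r>0}c_r^{(n)}\bar x_r$. The price bound gives
$$\lambda^{\rm T}d=\sum_r\lambda_{k(r)}\bar x_r\le A+\eta D+\sum_e m_e(q_e)\bar q_e. \tag{A2}$$

For $0\le j\le p$ and $y,\bar y\ge0$, the arithmetic–geometric mean inequality gives
$$(j+1)y^j\bar y\le jt\,y^{j+1}+t^{-j}\bar y^{j+1}\le(j+1-\theta j-t)\,y^{j+1}+t^{-p}\bar y^{j+1}.$$
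The second step uses $0<t\le1-\theta j/(j+1)$. Summing over the monomials of $\ell_e$ yields
$$m_e(y)\bar y\le m_e(y)y-\theta\ell_e'(y)y^2-t\,y\ell_e(y)+t^{-p}\bar y\ell_e(\bar y).$$
Combine this with (5), (A2) and $\sum_i x_{ie}^2\le q_e^2$ to obtain
$$U+c^{\rm T}x+tG(q)\le A+t^{-p}G(\bar q)+\eta D\le t^{-p}C^{(n)}+\eta D.$$
The left side is at least $U+tC(x)=tP+(1-t)U$. This proves the first claim.

For the second claim, (1), (A2) and convexity of $G$ give
$$J_b(x)\le A+\eta D+G(q)+\sum_e m_e(q_e)(\bar q_e-q_e)\le C^{(n)}+\eta D.$$
Since $y\ell_e'(y)\le p\ell_e(y)$, equation (4) gives $P\le b^{\rm T}x+(1+\theta p)G(q)$. When $b\ge0$, this is at most $(1+\theta p)J_b(x)$. ∎

### A5 Proof of Proposition 2

Sums over $e$ below run over the $L$ congestible edges. All loads are at most $1$, and $\theta p=(p+1)(1-t)$.

*Existence.* Let the specialists be truthful, and let every generalist report
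$$b_0=\gamma-\theta pL=-(p+1)(L-s)$$
on all its routes. Assign all the flow to one generalist. Condition (1) holds with $\lambda_k=(p+1)s$, and all profits are zero.

Suppose a generalist deviates and carries total flow $y\le1$. Its report on every route it uses is at most $b_0$, because another generalist still reports $b_0$. Its profit is at most $-\theta pLy+\theta pLy^2\le0$.

Suppose a specialist deviates and carries $y\in(0,1/K]$. Comparing with a generalist in (1), its report is at most $b_0+(p+1)(L-s)=0$. Its profit is at most $-\delta y+psy^2<0$.

*Generalists carry all the flow.* Let $(b,x)$ be any equilibrium, and let $z$ be the total flow of the generalists. We construct a deviation in which one generalist takes the whole market. Put
$$\lambda_k'=\lambda_k+(p+1)\sum_{e\in S_k}(1-q_e^p),$$
and let that generalist report $\lambda_k'-(p+1)L$ for demand $k$.

Every route for demand $k$ contains $S_k$. Raising all loads to $1$ therefore increases its marginal congestion cost by at least $\lambda_k'-\lambda_k$. By (1), giving all the flow to the deviator is an outcome, with multiplier $\lambda'$.

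Each edge lies in $\sigma K$ of the sets $S_k$, so the deviator earns
$$u'=\frac1K\sum_k\lambda_k'-(p+1)L-\gamma+\theta pL
=\lambda^{\rm T}d-(p+1)\sigma\sum_e q_e^p. \tag{A3}$$

Next we bound $\lambda^{\rm T}d$ from below. A specialist carries at most $1/K$, and $z\le q_e$. Hence
$$\sum_i x_{ie}^2\le zq_e+\frac{q_e-z}{K},\qquad \sum_e(q_e-z)=s(1-z).$$
Also $c^{\rm T}x=\gamma z+\delta(1-z)$. Substituting these facts into (5) gives
$$\lambda^{\rm T}d\ge U+\gamma z+\frac{ps}K(1-z)+(p+1)\sum_e q_e^p\big[q_e-(1-t)z\big].$$
Now use (A3) and $\gamma\ge(p+1)(\sigma-t)\sum_e q_e^p$. With $\mu=z+\sigma(1-z)$, we obtain
$$u'\ge U+\frac{ps}K(1-z)+(p+1)\sum_e q_e^p(q_e-\mu).$$
The number $\mu$ is the average of the loads $q_e$, so
$$\sum_e q_e^p(q_e-\mu)=\sum_e(q_e^p-\mu^p)(q_e-\mu)\ge0.$$
By Lemma 2(1), the deviator's equilibrium profit is at most $U$. Thus $u'\le U$, which forces $z=1$.

*The nonnegative variant.* If $s=L=1$, then $b_0=0$, so the equilibrium constructed above is admissible. In the deviation, the report for each demand equals $\beta_r$ for its unique route $r$. This is the report of a supplier that uses $r$, so it is nonnegative. Both arguments therefore apply. ∎

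### A6 Proof of Proposition 3

We use the following NP-complete problem (Gonzalez, 1985). Given $K$ elements and $K$ triples, with each element in exactly three triples, decide whether some of the triples partition the elements.

Create a unit demand and one route for each element. All routes use the single edge. For each triple, create $K+1$ suppliers that own its three routes at zero cost. The instance is competitive.

If a partition exists, let everyone report $-3\theta$, and assign each chosen triple to one of its suppliers. All profits are zero. A deviator reports at most $-3\theta$ on each route it uses. If it carries $y\le3$, it earns at most $\theta y(y-3)\le0$. So this is an equilibrium.

Conversely, take any equilibrium. Since $\theta\ell'>0$, a supplier holds every route it uses. By Lemma 2(2), at most $K$ suppliers carry flow, so each triple $T$ has an idle supplier. That supplier can report $\beta$ and take its three demands, which implies
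$$\sum_{r\in T}\beta_r+9\theta\le0.$$
Summing over the triples gives $\sum_r\beta_r\le-3\theta K$. Let $y_i\le3$ be the total flow of supplier $i$. Since $\sum_i y_i=K$,
$$0\le U=\sum_r\beta_r+\theta\sum_i y_i^2\le\theta\sum_i y_i(y_i-3).$$
Every $y_i$ is therefore $0$ or $3$, and the triples of the suppliers that carry flow form a partition. ∎

### A7 Proof of Theorem 3

Consider the deviation in which supplier $i$ reports, on each route, the least element of $\mathcal B$ that is at least $c_{ir}+\varepsilon$. This report is at most $c_{ir}+2\varepsilon$. Let $y_i$ be the total flow that $i$ obtains when it alone deviates, and put $Y=\sum_i y_i$.

By (4), the deviation earns at least $\varepsilon y_i$. Equation (4) also bounds $U$ from above. Hence
$$0\le\varepsilon\,\mathbb E\,Y\le\mathbb E\,U\le U_0:=BD+D^2\sum_e\ell_e'(D). \tag{A4}$$

Fix a realization and a supplier $i$, and mark quantities after its deviation with primes. Put
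$$\omega_i=\|x_i\|_1+y_i,\qquad \Delta=\sum_e|m_e(q_e')-m_e(q_e)|.$$
Adding the first-order optimality inequalities for $x$ and $x'$ gives
$$\sum_e\big(m_e(q_e')-m_e(q_e)\big)(q_e'-q_e)\le(b_i-b_i')^{\rm T}(x_i'-x_i)\le2B\omega_i.$$
The functions $m_e$ are nondecreasing and have a common Lipschitz constant $M$ on $[0,D]$. By the Cauchy–Schwarz inequality, $\Delta^2\le2BM|\mathcal E|\,\omega_i$.

Let $r\in\mathcal R_i$ and $k=k(r)$. If $y_i<d_k$, some supplier $j\ne i$ serves demand $k$ after the deviation, on a route $r'$. By (1),
$$\lambda_k\le b_{jr'}+m_{r'}(q)\le\lambda_k'+\Delta\le b_{ir}'+m_r(q)+2\Delta.$$
Thus $\beta_r\le c_{ir}+2\varepsilon+2\Delta$. If instead $y_i\ge d_k$, then $\beta_r\le b_{ir}\le B\le B\sqrt{\omega_i/d_k}$. In both cases,
$$\beta_r\le c_{ir}+2\varepsilon+\kappa_1\sqrt{\omega_i},\qquad \kappa_1=2\sqrt{2BM|\mathcal E|}+\frac{B}{\sqrt{\min_k d_k}}.$$

Since $\sum_i\omega_i=D+Y$, one of the $n$ cheapest suppliers of route $r$ has $\omega_i\le(D+Y)/n$. The hypothesis of Lemma 3 therefore holds in every realization, with
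$$\eta=2\varepsilon+\kappa_1\sqrt{(D+Y)/n}.$$
By Jensen's inequality and (A4),
$$\mathbb E\,\eta\le2\varepsilon+\kappa_1\sqrt{\frac{D+U_0/\varepsilon}{n}}\le\Big(2+\kappa_1\sqrt{D+U_0}\Big)\,n^{-1/3}.$$
Take expectations in Lemma 3, and use $\mathbb E\,U\ge0$ and $t\ge1/(p+1)$. This gives both bounds on $\mathbb E\,P$. Finally, $\mathbb E\,C(x)=\mathbb E\,P-\mathbb E\,U\le\mathbb E\,P$. ∎
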